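\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Ties Determine the Dimension of Random Convex Loss Functions for Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many real-valued scores a convex loss function needs for an arbitrary classification problem, when the loss may be drawn at random before any data are seen. Given a cost matrix with $n$ labels and $N$ decisions, let $k$ be the largest dimension of a tie among Bayes-optimal decisions. We construct a random, smooth, strongly convex loss with $\mathrm{poly}(k,\log(nN/\epsilon))$ scores whose minimizer has expected excess risk at most $\epsilon$ under every data distribution. Conversely, $k$ scores are necessary for random convex losses when $\epsilon$ is small, and for calibrated non-convex losses whose minimizers vary continuously. In this model, the lower bound of Ramaswamy and Agarwal is therefore tight for every cost matrix, up to a polynomial and logarithmic factors. Finally, we show that randomness is needed. There is a problem with $k=1$ for which two scores suffice without convexity, while every deterministic convex loss needs $n^{1/3-o(1)}$.
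\end{abstract}

\section{Introduction}

A classifier is rarely trained with the loss by which it is judged. One fits $d$ real-valued scores with a surrogate loss and then converts the scores into a decision. The basic requirement on the surrogate is \emph{calibration}: minimizing it should lead to Bayes-optimal decisions. In \cite{bartlett}, Bartlett \textit{et al.} characterize the convex margin-based losses that are calibrated for the binary $0$-$1$ loss. In \cite{sypherd}, Sypherd \textit{et al.} prove calibration for the $\alpha$-loss of \cite{liao}, whose margin form is non-convex for $\alpha>1$. They argue that convexity is dispensable, and they name the extension to many hypotheses as future work.

With two labels, one score suffices whether or not the loss is convex. With many labels and general costs, convexity may increase the number of scores that must be learned. In \cite{ccdim}, Ramaswamy and Agarwal define the \emph{convex calibration dimension} of a cost matrix as the least $d$ for which a calibrated convex surrogate exists. They bound it above by the affine rank of the matrix. They bound it below by a feasible-subspace argument, which gives the dimension $k$ of the largest tie among optimal decisions. These bounds can be as far apart as $n-1$ and $1$, and they leave the general case open.

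Later work treats particular matrices or particular kinds of surrogates. In \cite{abstain}, Ramaswamy \textit{et al.} use $\lceil\log_2n\rceil$ scores for classification with a reject option. In \cite{embedding,flats}, Finocchiaro \textit{et al.} study polyhedral embeddings and strengthen the lower bound by means of flats. In \cite{zhangF,zhangJ}, Zhang proves lower bounds for the $F_1$ and Jaccard losses. In \cite{nueve}, Nueve \textit{et al.} reduce the dimension for the $0$-$1$ loss by restricting the data distribution.

We consider every cost matrix and every data distribution, and we allow the surrogate to be drawn once at random, independently of the data. Random output codes \cite{hsu} and probabilistic dimension complexity \cite{kamath} use randomness in the same way. Our main result (Theorem~\ref{thm:main}) is that $\mathrm{poly}(k,\log(nN/\epsilon))$ scores then give expected excess risk $\epsilon$, whatever the rank of the matrix. We also prove that $k$ scores remain necessary (Theorem~\ref{thm:lower}). The same lower bound holds for non-convex losses whose minimizers are continuous, as those of $\alpha$-loss are for finite $\alpha$. Hence such losses save at most a polynomial, up to logarithms, over random convex ones. Finally, we show that both conclusions fail for deterministic convex losses (Theorem~\ref{thm:det}).

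\section{Preliminaries}

\subsection{Cost Matrices and Ties}

There are $n\ge2$ labels and $N\ge2$ decisions. Decision $r\in[N]$ has a cost vector $\ell_r\in[0,1]^n$, indexed by the labels. Let $\Delta$ be the set of distributions on the labels, and let $\one$ be the all-ones vector. A vector is \emph{positive} if all of its coordinates are. A \emph{mixture} is a convex combination $b$ of the vectors $\ell_r$. Its regret at a posterior $p\in\Delta$ is
\begin{equation}
\reg(b,p):=b\cdot p-\min_r\ell_r\cdot p .
\end{equation}
We write $\reg(r,p)$ for $\reg(\ell_r,p)$.

\begin{definition}
The tie dimension $k$ of $\ell$ is the maximum, over positive $p\in\Delta$, of the affine dimension of $\{\ell_r:\reg(r,p)=0\}$.
\end{definition}

This is the best value of the lower bound in \cite{ccdim} over positive posteriors. The $0$-$1$ loss has $k=n-1$. The distance between the nodes of a tree has $k=1$, because no two edges can both split a positive distribution evenly.

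\subsection{Surrogates and Calibration}

A \emph{surrogate} of dimension $d$ consists of a convex set $\mathcal U\subset\R^d$, a loss $L=(L_y)_y:\mathcal U\to\R^n_+$, and a link $\psi:\mathcal U\to[N]$. It is \emph{convex} if every $L_y$ is convex. Define
\begin{equation}
h(p):=\inf_u\,p\cdot L(u),\qquad h_r(p):=\inf_{u:\,\psi(u)=r}p\cdot L(u),\qquad
\err(p):=\max\{\reg(r,p):h_r(p)=h(p)\}.
\end{equation}
Thus $\err(p)$ is the worst regret that can persist along a minimizing sequence. A surrogate is \emph{calibrated} in the sense of \cite{ccdim} exactly when $\err$ vanishes on $\Delta$.

\begin{definition}
A random surrogate is a finitely supported distribution over surrogates. We let $D_\epsilon(\ell)$ be the least dimension of a random convex surrogate such that $\E[\err(p)]\le\epsilon$ for every $p\in\Delta$.
\end{definition}

We call a surrogate, convex or not, \emph{stable} if there is a continuous map that assigns to each positive $p\in\Delta$ a minimizer of $p\cdot L$. For finite $\alpha$, the $\alpha$-loss is stable, since it is minimized by the distribution proportional to $(p_y^\alpha)_y$ \cite{liao}.

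\subsection{Flats}

The following fact underlies the lower bounds in \cite{ccdim,flats}. Appendix~A proves it in the form that we need.

\begin{prop}\label{prop:flat}
Consider a convex surrogate of dimension $d$, a positive $p\in\Delta$, and a decision $r$ with $h_r(p)=h(p)$. There are a vector $g\in\R^n$ and a subspace $V\perp p$ of dimension at most $d$ such that
\[
h(q)\le h_r(q)\le g\cdot q\qquad\text{for all }q\in\Delta,
\]
with equality throughout whenever $q\perp V$.
\end{prop}

\section{Results}

\subsection{Relation Between Query Trees and Convex Losses}

A \emph{query tree} of depth $d$ assigns a vector $a_v\in[-1/3,1/3]^n$ to each word $v$ over $\{-1,1\}$ of length less than $d$, and a decision to each word of length $d$. On input $p$, it starts from the empty word and repeatedly appends $\sign(a_v\cdot p)$, where $\sign(0)=-1$. Fix $\gamma>0$. If $|a_v\cdot p|\ge\gamma$ along the whole path, let $\cost_\gamma(p)$ be the regret of the decision reached. Otherwise, let $\cost_\gamma(p)=1$.

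We convert a tree into a weighted sum of binary logistic losses, in which earlier scores select the soft labels of later ones. Estimating one statistic given the previous ones is known as conditional elicitation \cite{emmer}. Here the scores must also minimize a single convex function.

Let $\chi:\R\to[0,1]$ be smooth, with $\chi(z)+\chi(-z)=1$ and $\chi(z)=1$ for $z\ge1$. Let $\tilde l(z)=\log(1+e^{-z})$ be the margin $\alpha$-loss with $\alpha=1$. For $u\in[-1,1]^d$ and $\theta\in(0,1)$, define
\begin{align}
A_i(y,u)&:=\sum_{v\in\{-1,1\}^{i-1}}a_v(y)\prod_{j<i}\chi(v_ju_j/\gamma),\\
L_y(u)&:=\sum_{i=1}^d\theta^i\left[\frac{1+A_i(y,u)}2\,\tilde l(u_i)+\frac{1-A_i(y,u)}2\,\tilde l(-u_i)\right].\label{eq:loss}
\end{align}
The products in $A_i$ sum to one, so $|A_i|\le1/3$. Let $\psi(u)$ be the decision at the word $(\sign u_i)_i$.

\begin{prop}\label{prop:tree}
If $\theta$ is small enough, then every $L_y$ is smooth and strongly convex, and for all $p$ and $u$,
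\begin{equation}\label{eq:transfer}
\reg(\psi(u),p)\le\cost_\gamma(p)+\frac{12}{\theta^d\gamma^2}\big(p\cdot L(u)-h(p)\big).
\end{equation}
In particular, $\err(p)\le\cost_\gamma(p)$.
\end{prop}

\begin{proof}
The $i$th bracket in \eqref{eq:loss} equals $\log(2\cosh(u_i/2))-A_iu_i/2$. Let $G$ bound the norms of the gradients and Hessians of all the $A_i$ on the cube. Since $A_i$ depends only on $u_1,\dots,u_{i-1}$, the second derivative of the bracket in a direction $\xi$ is at least
\[
\frac{\xi_i^2}6-G|\xi_i|\,\|\xi_{<i}\|_2-\frac G2\|\xi_{<i}\|_2^2\ \ge\ \frac{\xi_i^2}{12}-(3G^2+G)\|\xi_{<i}\|_2^2 .
\]
If $(3G^2+G)\theta/(1-\theta)\le1/24$, the Hessian of $L_y$ is therefore at least $(\theta^d/24)I$.

Regret is at most one, so in proving \eqref{eq:transfer} we may assume that the values $z_1,\dots,z_d$ of the queries on the path of $p$ satisfy $|z_i|\ge\gamma$. Put $u_i^*=\log\frac{1+z_i}{1-z_i}$. Then $u_i^*$ has the sign of $z_i$, and $2\gamma\le|u_i^*|<1$. Near $u^*$ every factor $\chi$ is constant, and $\sum_yp_yA_i(y,u)=z_i$. Hence the gradient of $p\cdot L$ vanishes at $u^*$, which is its minimizer. If $u$ has the same signs as $u^*$, then $\reg(\psi(u),p)=\cost_\gamma(p)$. Otherwise $\|u-u^*\|_2\ge2\gamma$, and so $p\cdot L(u)-h(p)\ge\theta^d\gamma^2/12$.
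\end{proof}

\subsection{Calibration Guarantees}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, for every cost matrix $\ell$ and every $\epsilon\in(0,1/2]$,
\begin{equation}\label{eq:main}
D_\epsilon(\ell)\le C_0\,(k+1)^{28}\log^{19}(nN/\epsilon).
\end{equation}
The bound is achieved by smooth, strongly convex losses of the form \eqref{eq:loss}.
\end{theorem}

A bound polynomial in $1/\epsilon$ would be easy, since a random tree can sample $O(\epsilon^{-2}\log N)$ labels and estimate every risk. The logarithmic dependence is what allows \eqref{eq:main} to meet the lower bound of Theorem~\ref{thm:lower}.

The proof rests on a geometric fact. We call a cone
\[
C=\{x\in\R_+^n:c_j\cdot x\ge0\text{ for all }j\}
\]
with finitely many constraints \emph{$\kappa$-thin} if, at every positive $x\in C$, the vectors $c_j$ with $c_j\cdot x=0$ span a space of dimension at most $\kappa$. The next proposition says that a random vector cannot always lie outside a thin cone while being close, on average, to an interior point in each coordinate and each constraint. It is proved in Appendices~B and~C.

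\begin{prop}\label{prop:key}
Let $C$ be $\kappa$-thin, with $\kappa\ge1$ and constraints $c_1,\dots,c_N$. Let $p$ be positive, with $c_j\cdot p>0$ for all $j$. Let $q\in\R_+^n$ be a finitely supported random vector such that, for all $y$ and $j$,
\begin{equation}\label{eq:close}
\E|q_y-p_y|\le\delta_0\,p_y,\qquad \E|c_j\cdot(q-p)|\le\delta_0\,c_j\cdot p .
\end{equation}
Then $q\in C$ with positive probability. Here $\delta_0=\Theta(\kappa^{-14}\log^{-8}(n+N))$ is given by \eqref{eq:constants}.
\end{prop}

From now on, take $\kappa=k+1$ and $\delta=\delta_0/21$. Given a mixture $b$ and $t>0$, let $\mathcal S$ be the list of $n+N$ vectors consisting of the coordinate vectors and the vectors $\ell_j-b+t\one$. If $\reg(b,p)\le t$, then $s\cdot p\ge0$ for all $s\in\mathcal S$, so these numbers can serve as sampling weights.

By duality, Proposition~\ref{prop:key} yields either a better mixture or a way of sampling that favors the best decision. A similar use of duality to select experiments appears in \cite{lattimore}.

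\begin{prop}\label{prop:dual}
Let $b$ be a mixture, let $t>0$, and let $\mu$ be a positive distribution on $[N]$. There are a mixture $b'$, weights $\rho_s>0$, and numbers $\varphi(r,s)\in[-1,1]$ with $\sum_r\mu_r\varphi(r,s)=0$ for all $s\in\mathcal S$, such that the following holds. If $r\in[N]$ and $p\in\Delta$ satisfy $(b-\ell_r)\cdot p\ge3t/4$ and $(b-b')\cdot p\le t/2$, then
\begin{equation}\label{eq:drift}
\sum_{s\in\mathcal S}\rho_s(s\cdot p)\,\varphi(r,s)>\delta\sum_{s\in\mathcal S}\rho_s(s\cdot p).
\end{equation}
\end{prop}

\begin{proof}
Let $\mathcal K$ be the convex cone of triples $(\nu,\rho,\Phi)$ with $\nu\in\R_+^N$, $|\Phi_{r,s}|\le\rho_s$, and $\sum_r\mu_r\Phi_{r,s}=0$. For each $r$ and each vertex $v$ of the polytope $\{p\in\Delta:(b-\ell_r)\cdot p\ge3t/4\}$, consider the linear form
\[
F_{r,v}=\sum_j\nu_j\big((b-\ell_j)\cdot v-t/2\big)+\sum_s(\Phi_{r,s}-\delta\rho_s)(s\cdot v).
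\]
Suppose that some point of $\mathcal K$ makes all these forms positive. Increase $\rho$ slightly so that it is positive. Put $\varphi(r,s)=\Phi_{r,s}/\rho_s$ and $b'=\sum_j\nu_j\ell_j/\sum_j\nu_j$, with $b'=b$ if $\nu=0$. The claim follows because $F_{r,v}$ is affine in $v$.

Otherwise, by separation, there is a probability vector $(w_{r,v})$ with $\sum w_{r,v}F_{r,v}\le0$ on $\mathcal K$. Put $q^r=\mu_r^{-1}\sum_vw_{r,v}v$. Let $q=q^r$ with $r\sim\mu$, and let $p=\E q\in\Delta$. Varying $\nu$ gives $(b-\ell_j)\cdot p\le t/2$ for all $j$. Next fix $s$, and take $\rho_s=1$ and $\Phi_{r,s}=(\sigma_r-\E\sigma_r)/2$, where $\sigma_r=\sign(s\cdot(q^r-p))$. With all other variables zero, this gives
\begin{equation}\label{eq:dualclose}
\E|s\cdot(q-p)|\le2\delta\,s\cdot p\qquad(s\in\mathcal S).
\end{equation}

Let $C$ be the cone with constraints $c_j=\ell_j-b+\frac{2t}3\one$. If $c_j$ is tight at a positive point of $C$, then decision $j$ is optimal there. Hence $C$ is $(k+1)$-thin. We have $c_j\cdot p\ge t/6$, so \eqref{eq:dualclose} gives
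\[
\E|c_j\cdot(q-p)|\le2\delta(c_j\cdot p+2t/3)\le10\delta\,c_j\cdot p .
\]
Also $\Pr(q=0)\le\E\|q-p\|_1\le2\delta\le1/2$, and $c_r\cdot q^r<0$ whenever $q^r\ne0$. Condition on $q\ne0$, which at most doubles the expectations, and add a sufficiently small positive vector to both $p$ and $q$. Then \eqref{eq:close} holds and $q$ is never in $C$. This contradicts Proposition~\ref{prop:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We describe a randomized algorithm that sees $p$ only through signs of linear functions. Put
\[
J=\lceil\log_{4/3}(4/\epsilon)\rceil,\qquad T=\lceil32\delta^{-2}\log(4NJ/\epsilon)\rceil .
\]
The algorithm starts from $b=\ell_1$ and $t=1$, and aims to maintain the invariant $\reg(b,p)\le t$. It runs $J$ phases and multiplies $t$ by $3/4$ after each one. A phase starts with $\mu$ uniform and repeats the following steps at most $T$ times.
\begin{enumerate}
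\item Obtain $(b',\rho,\varphi)$ from Proposition~\ref{prop:dual}, as a fixed function of $(b,t,\mu)$.
\item Draw $U$ uniformly from $[t/4,t/2]$. If $(b-b'-U\one)\cdot p>0$, replace $b$ by $b'$ and end the phase.
\item Otherwise, sample $s\in\mathcal S$ with probability proportional to $\rho_s(s\cdot p)$, and multiply each $\mu_r$ by $1+\delta\varphi(r,s)/2$.
\end{enumerate}
The update keeps $\mu$ a positive distribution. To sample in step 3, draw $U'$ uniformly from $[0,1]$ and use binary search to find the first $s$ in the list with
\[
\Big(\sum_{s'\le s}\rho_{s'}s'-U'\sum_{s'}\rho_{s'}s'\Big)\cdot p>0 .
\]
This gives the required distribution whenever the invariant holds. At the end, the algorithm outputs a decision drawn from the mixture $b$. It makes at most $d=JT(1+\lceil\log_2(n+N)\rceil)$ queries, and $d$ obeys \eqref{eq:main}.

Suppose that the invariant holds at the start of a phase. It holds at the start of the next one if $b$ is replaced, or if $\reg(b,p)\le3t/4$ already. So assume that $\reg(b,p)>3t/4$, and let $r$ be optimal at $p$. Whenever step 3 is reached, \eqref{eq:drift} shows that $\varphi(r,s)$ has conditional mean greater than $\delta$. If all $T$ rounds are completed, then $\mu_r\le1$ and the inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ imply that
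\[
\sum_{i=1}^T\varphi(r,s_i)\le\frac{T\delta}2+\frac{2\log N}\delta\le\frac{3T\delta}4 .
\]
By the Azuma--Hoeffding inequality, with the terms set to $1$ after the phase has ended, this has probability at most $e^{-T\delta^2/32}\le\epsilon/(4J)$. Hence, with probability at least $1-\epsilon/4$, the invariant holds throughout and the final mixture has regret at most $\epsilon/4$.

It remains to obtain a margin. The state $(b,t,\mu)$ is determined by the previous answers, so it takes finitely many values. While the invariant holds, $\sum_s\rho_s(s\cdot p)\ge\min_s\rho_s$. Since $U$ and $U'$ are uniform, the probability that some query made under the invariant has absolute value below $2\gamma$ is $O(\gamma)$, uniformly in $p$. Choose $\gamma\le1/2$ so that this probability is at most $\epsilon/4$. Round all the numbers $U,U'$ to a finite grid, so fine that no entry of a query vector changes by more than $\gamma$.

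Now fix all random choices, pad short paths with the query $\one$, and rescale the queries and $\gamma$ so that all entries lie in $[-1/3,1/3]$. This gives a finitely supported distribution over query trees of depth $d$, with $\E[\cost_\gamma(p)]\le\epsilon$ for every $p$. Proposition~\ref{prop:tree} completes the proof.
\end{proof}

The pointwise guarantee gives a risk bound. For a random pair $(X,Y)$ and a score function $f$, let $R_L(f)=\E[L_Y(f(X))]$ and $R(f)=\E[\ell_{\psi(f(X))}(Y)]$. Let $R_L^*$ and $R^*$ be the corresponding Bayes risks.

\begin{corollary}
Draw $(L,\psi)$ as in Theorem~\ref{thm:main}. There is a constant $A$, depending only on $\ell$ and $\epsilon$, with the following property. For every distribution of $(X,Y)$, there is a function $Z\ge0$ of the draw, with $\E Z\le\epsilon$, such that every measurable $f$ satisfies
\[
R(f)-R^*\le Z+A\,(R_L(f)-R_L^*).
\]
\end{corollary}

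\begin{proof}
Use one $\theta$ for all the finitely many trees. Apply \eqref{eq:transfer} with $p=P_{Y|X}$ and $u=f(X)$, and average over $X$.
\end{proof}

\subsection{Lower Bounds}

The lower bound of \cite{ccdim} concerns deterministic, exactly calibrated, convex surrogates. We extend it in two directions.

\begin{theorem}\label{thm:lower}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] Every stable calibrated surrogate, convex or not, has dimension at least $k$.
\item[(b)] There is $\epsilon_0>0$ such that $D_\epsilon(\ell)\ge k$ for all $\epsilon\le\epsilon_0$. If all costs are multiples of $1/B$ for a positive integer $B$, then one can take $\epsilon_0=(nB)^{-C_1k^2}/N$, where $C_1$ is an absolute constant.
\end{enumerate}
\end{theorem}

The proof is in Appendix~D. Combining the two theorems gives the following.

\begin{corollary}
If $k\ge1$ and the costs are multiples of $1/B$, then
\[
k\le D_{\epsilon_0}(\ell)\le\big(k\log(nNB)\big)^{O(1)} .
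\]
Moreover, if any cost matrix $\ell$ has a stable calibrated surrogate of dimension $d$, then $D_\epsilon(\ell)\le C_0(d+1)^{28}\log^{19}(nN/\epsilon)$ for all $\epsilon\in(0,1/2]$.
\end{corollary}

\subsection{The Role of Randomness}

The last result concerns classification with a reject option and unequal confusion costs.

\begin{theorem}\label{thm:det}
For every large $n$, there is a cost matrix with $N=n+1$ and $k=1$ for which the following hold.
\begin{enumerate}
\item[(a)] Every deterministic convex surrogate with $\err(p)\le1/n$ for all $p$ has dimension $\Omega((n/\log n)^{1/3})$.
\item[(b)] There is a stable calibrated surrogate of dimension $2$ for which each $p\cdot L$ has exactly one local minimizer.
\end{enumerate}
\end{theorem}

The proof is in Appendix~E. For this matrix, Theorem~\ref{thm:main} gives $D_{1/n}(\ell)=O(\log^{19}n)$. Thus the number of scores falls from polynomial to polylogarithmic if we allow randomness, and to a constant if we give up convexity.

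\section{Concluding Remarks}

For random convex surrogates, ties among optimal decisions are the only obstruction to low dimension, up to a polynomial and logarithmic factors. This does not determine the exact, deterministic convex calibration dimension, which by Theorem~\ref{thm:det} is not bounded by any function of $k$.

Our construction is an existence result. We have not optimized the exponents in \eqref{eq:main}, and we do not know whether the dependence on $k$ can be made linear. The weights in \eqref{eq:loss} decay geometrically, so the constant $A$ is at least exponential in $d$. We also make no claim about the cost of evaluating the loss. It remains open how many additional scores a well-conditioned loss requires.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:flat}}

Choose $u_j$ with $\psi(u_j)=r$ and $p\cdot L(u_j)\to h(p)$. Since $p$ is positive, we may assume that $L(u_j)$ converges to some $g$. Then $h_r(q)\le g\cdot q$ for all $q$.

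For convex functions with a common domain, the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained \cite[Thm.~16.4]{rockafellar}. Applying this to $\sum_yp_yL_y$ at the origin gives affine minorants
\[
L_y(u)\ge\beta_y+v_y\cdot u,\qquad \sum_yp_yv_y=0,\qquad \sum_yp_y\beta_y=h(p).
\]
The gaps in these inequalities at $u_j$ are nonnegative and their $p$-average tends to zero. Hence each gap tends to zero. Let $V=\{(v_y\cdot u)_y:u\in\R^d\}$. If $q\in\Delta$ and $q\perp V$, then $q\cdot L(u)\ge q\cdot\beta$ for all $u$, and $q\cdot L(u_j)\to q\cdot\beta$. Thus $h(q)=g\cdot q$. \qed

\subsection{Background for Proposition~\ref{prop:key}}

We use thinness only through the following lemma. It is the vertex argument familiar from iterated rounding \cite{beck}.

\begin{lemma}\label{lem:vertex}
Let $C$ be a $\kappa$-thin cone containing a positive vector $p$. Let $Q$ be a polytope and let $\mathcal A:Q\to\R^n_+$ be affine. If $\mathcal A(Q)$ meets $C$, then $\mathcal A(w)\in C$ for some $w$ in a face of $Q$ of dimension at most $\kappa$.
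\end{lemma}

\begin{proof}
For $\xi>0$, take a vertex $w$ of the nonempty polytope $\{w\in Q:\mathcal A(w)+\xi p\in C\}$. The vector $\mathcal A(w)+\xi p$ is positive, so the constraints that are tight there have rank at most $\kappa$. If the smallest face of $Q$ containing $w$ had dimension greater than $\kappa$, we could move $w$ in two opposite directions within this polytope. That is impossible at a vertex. Now let $\xi\to0$ and use compactness.
\end{proof}

For the rest of this appendix and the next, $C$ and $p$ are as in Proposition~\ref{prop:key}. After rescaling the coordinates and the constraints, we may assume that $p=\one$ and $c_j\cdot\one=1$. Products, absolute values, maxima and minima of vectors are taken coordinatewise. Set
\begin{equation}\label{eq:constants}
\begin{gathered}
K=\kappa+2,\qquad\lambda=\lceil\log(n+N)\rceil+5,\qquad M=20K\lambda,\qquad\Lambda=4K^3,\\
\eta=\frac1{80M^3\Lambda},\qquad\delta_0=\frac{\eta^2}{10^6M^2}.
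\end{gathered}
\end{equation}
If $\xi_i\in[0,1]$ are independent and $\sum_i\E\xi_i\le1/2$, then $\E e^{\sum_i\xi_i}\le e$. Hence
\begin{equation}\label{eq:chernoff}
\Pr\Big(\sum_i\xi_i>\lambda\Big)\le\frac1{50(n+N)} .
\end{equation}

A vector can leave $C$ in three ways. It can move slightly in a direction where a constraint has large cancelling entries, it can add mass to a few labels, or it can remove mass from a few labels. Lemmas~\ref{lem:width} and~\ref{lem:add} handle the first two, and Appendix~C handles the third.

\begin{lemma}\label{lem:width}
There are a subspace $W$ of dimension less than $K$, a linear map $\Pi$, a vector $\pi\ge0$ with $\|\pi\|_1\le K$, and vectors $d_j$ with $\|d_j\|_1\le\Lambda$, such that $\Pi$ vanishes on $W^\perp$ and, for all $x$,
\[
x-\Pi x\perp W,\qquad\|\Pi x\|_\infty\le\pi\cdot|x|,\qquad c_j\cdot(x-\Pi x)=d_j\cdot x .
\]
\end{lemma}

\begin{proof}
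We first claim that among any $K$ constraints, say $c_1,\dots,c_K$, one is within $\ell_1$-distance $4K$ of the span of the others. If not, duality gives vectors $z_1,\dots,z_K$ with $\|z_i\|_\infty\le1/(4K)$ such that $(c_i\cdot z_j)_{i,j}$ is the identity matrix. The simplex $Q=\{w\in\R^K:w_i\ge-2,\ \sum_iw_i=0\}$ has dimension $\kappa+1$, and its points satisfy $\|w\|_1\le4K$. So $\mathcal A(w)=\one+\sum_iw_iz_i$ is nonnegative on $Q$, and $\mathcal A(0)\in C$. On every proper face some $w_i$ equals $-2$, and then $c_i\cdot\mathcal A(w)=-1$. This contradicts Lemma~\ref{lem:vertex}.

If the constraints span a space of dimension less than $K$, let $W$ be that space. Otherwise, define the size of a list $x_1,\dots,x_m$ as the maximum of $|\det(x_i\cdot z_j)_{i,j}|$ over $z_1,\dots,z_m\in[-1,1]^n$. Let $W$ be spanned by $K-1$ constraints of the largest size $S>0$, and append any other $c_j$ to this list. Taking $z_K\perp W$ shows that the new size is at least $S\operatorname{dist}_1(c_j,W)$. By the claim, a row operation replaces one of the $K$ vectors by a vector of $\ell_1$-norm at most $4K$. Expanding along that row shows that the new size is at most $4K^2S$. Thus, in either case, each $c_j$ differs from an element of $W$ by a vector $c_j'$ with $\|c'_j\|_1\le4K^2$.

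By Auerbach's lemma and the Hahn--Banach theorem, $W$ has a basis $(f_i)$ with biorthogonal vectors $(g_i)$ such that $\|f_i\|_1=\|g_i\|_\infty=1$. Take $\Pi x=\sum_i(f_i\cdot x)g_i$, $\pi=\sum_i|f_i|$, and $d_j=c'_j-\sum_i(c'_j\cdot g_i)f_i$.
\end{proof}

\begin{lemma}\label{lem:add}
Let $z\ge-\one/M$ be a finitely supported random vector with $\E|c_j\cdot z|\le\xi$ for all $j$. Then $\Pr(\one+z\notin C)\le4M^2\xi$.
\end{lemma}

\begin{proof}
Suppose not. Condition on $\one+z\notin C$, and shrink each value of $z$ until $\min_jc_j\cdot z=-1$. Now $\E|c_j\cdot z|\le1/(4M^2)$ for all $j$. Take independent copies $z_1,\dots,z_M$, and let $j(i)$ be the first index with $c_{j(i)}\cdot z_i=-1$. By Markov's inequality and \eqref{eq:chernoff}, there is an outcome with
\[
\sum_{i\ne l}|c_{j(i)}\cdot z_l|\le\frac12\qquad\text{and}\qquad\sum_i\max(0,-c_j\cdot z_i)\le\lambda\quad\text{for all }j .
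\]
On the simplex $Q=\{w\in\R_+^M:\sum_iw_i=M/\lambda\}$, the map $\mathcal A(w)=\one+\sum_iw_iz_i$ is nonnegative. It sends $(1/\lambda,\dots,1/\lambda)$ into $C$. By Lemma~\ref{lem:vertex}, it also sends into $C$ some $w$ with at most $\kappa+1$ nonzero entries. The largest entry $w_i$ exceeds $2$, so $c_{j(i)}\cdot\mathcal A(w)\le1-w_i+w_i/2<0$. This is a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

Suppose that $q$ is never in $C$. We add up perturbations built from $M$ independent copies of $q$, leaving out the mass that each copy removes. The resulting point is usually in $C$. We then show that it can satisfy the $M$ violated constraints only by keeping mass on $\Omega(M)$ nearly disjoint sets of labels, which Lemma~\ref{lem:vertex} rules out.

\subsubsection*{One copy}
For each value of $q$, choose a positive multiple $c$ of a constraint with $c\cdot q<0$. Write $c=m+e$, where $m\in W$ minimizes $|e|\cdot q$. Normalize $c$ so that $|e|\cdot q+|c\cdot q|=1$. By linear programming duality, there is $\zeta\in[-1,1]^n$ with $\zeta q\perp W$ and $c\cdot(\zeta q)=-|e|\cdot q$. Therefore
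\begin{equation}\label{eq:violate}
c\cdot\big((\one+\eta\zeta)q\big)\le-\eta .
\end{equation}
Define
\[
q^+=\max(q,\one),\qquad\tilde e=e\min(q,\one),\qquad\tilde c=m+\tilde e,\qquad D=\pi\cdot|q-\one| .
\]
Then $\tilde eq^+=eq$ and $\|\tilde e\|_1\le|\tilde e|\cdot q^+\le1$. Define also
\[
a=(I-\Pi)(q^+-\one),\qquad a'=\Pi(q-\one)+\eta(I-\Pi)(\zeta q^+).
\]
Since $\Pi(\zeta q)=0$, we have
\[
\one+a+a'=(\one+\eta\zeta)q^++\Pi\big((\one+\eta\zeta)(q-q^+)\big).
\]
The inner product of this vector with $m$ is $m\cdot((\one+\eta\zeta)q)$. Its inner product with $\tilde e$ is at most $e\cdot((\one+\eta\zeta)q)+2D$. So \eqref{eq:violate} gives
\begin{equation}\label{eq:own}
\tilde c\cdot(\one+a+a')\le-\eta+2D .
\end{equation}
Similarly, $|a\pm a'-(q^+-\one)|\le\eta q^++3D\one$, which implies that
\begin{equation}\label{eq:range}
-(\eta+3D)\one\le a\pm a'\le2(q^+-\one)+(\eta+3D)\one .
\end{equation}
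Finally, Lemma~\ref{lem:width} and \eqref{eq:close} give, for every $j$,
\begin{equation}\label{eq:small}
\E|c_j\cdot a|+\E|c_j\cdot a'|\le\Lambda\delta_0+(1+\Lambda)\delta_0+\eta\Lambda(1+\delta_0)\le2\Lambda\eta .
\end{equation}

\subsubsection*{Independent copies}
Take $M$ independent copies of all these objects, indexed by $i$, and write $c^{(i)}$ for the $i$th copy of $c$. Define
\[
B_i=\{y:e_i(y)>0,\ q_i(y)<1-\eta/20\},\qquad
\omega=\sum_{i\ne l}|\tilde e_i|\one_{B_l},\qquad
X=2\one+2\sum_l(q_l^+-\one).
\]
Let $\mathcal G$ be the event that no label lies in more than $\lambda$ of the sets $B_i$, and that
\begin{equation}\label{eq:good}
\sum_iD_i+\sum_{i\ne l}|\tilde e_i|\cdot(q_l^+-\one)+\omega\cdot X\le\frac\eta{100}.
\end{equation}
Each of the first two sums has mean at most $M^2\delta_0$. For the last term, note that $\Pr(y\in B_l)\le20\delta_0/\eta$. For $i\ne l$, the vector $X$ agrees on $B_l$ with $2q_i^++2\sum_{l'\ne i,l}(q_{l'}^+-\one)$. By independence,
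\[
\E[\omega\cdot X]\le M^2\,\frac{20\delta_0}\eta\,(2+2M\delta_0)\le\frac{60M^2\delta_0}\eta .
\]
Markov's inequality and \eqref{eq:chernoff} now give $\Pr(\mathcal G)\ge0.9$.

Let $\sigma_1,\dots,\sigma_M$ be independent uniform signs, and put
\[
x=\one+\sum_i(a_i+\sigma_ia'_i).
\]
On $\mathcal G$, \eqref{eq:range} gives $(1-1/M)\one\le x\le X$. Apply Lemma~\ref{lem:add} to the vector that equals $x-\one$ on $\mathcal G$ and zero elsewhere. By \eqref{eq:small},
\begin{equation}\label{eq:inside}
\Pr(\mathcal G\text{ and }x\notin C)\le8M^3\Lambda\eta=0.1 .
\end{equation}

Call an index $i$ \emph{low} if $\tilde c_i\cdot x\le-\eta/2$. Since $a_l\perp W$,
\[
\tilde c_i\cdot x=\tilde c_i\cdot(\one+a_i+\sigma_ia_i')+\sum_{l\ne i}\tilde e_i\cdot a_l+\sum_{l\ne i}\sigma_l\,\tilde c_i\cdot a'_l ,
\]
where $|\tilde e_i\cdot a_l|\le|\tilde e_i|\cdot(q_l^+-\one)+D_l$. Fix copies in $\mathcal G$. With probability at least $1/4$ over the signs, $\sigma_i=1$ and the last sum is nonpositive. In that case $i$ is low, by \eqref{eq:own} and \eqref{eq:good}. Since $0.9/4-0.1=1/8$, it follows from \eqref{eq:inside} that there is an outcome in $\mathcal G$ with $x\in C$ and at least $M/8>2K\lambda$ low indices. Fix such an outcome.

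\subsubsection*{Removing mass}
Let $B_*=\bigcup_iB_i$, and consider the polytope
\[
Q=\{w\in\R^n_+:\ w=x\text{ outside }B_*,\ \ w-x\perp W,\ \ \omega\cdot w=\omega\cdot x,\ \ \one\cdot w=\one\cdot x\}.
\]
It contains $x$ and imposes at most $K+1$ equations on the coordinates in $B_*$. By Lemma~\ref{lem:vertex}, some $w\in Q\cap C$ has at most $\kappa+K+1<2K$ nonzero coordinates in $B_*$. These coordinates meet fewer than $2K\lambda$ of the sets $B_i$. Hence $w$ vanishes on $B_i$ for some low index $i$.

Outside $B_i$ we have $e_i\le\tilde e_i+\frac\eta{10}|\tilde e_i|$. On $B_*\setminus B_i$ we have $|\tilde e_i|\le\omega$, and on $B_i$ we have $\tilde e_i\ge0$. Also $|\tilde e_i|\cdot x\le|\tilde e_i|\cdot X\le3$ by \eqref{eq:good}. Therefore
\begin{align*}
c^{(i)}\cdot w&=m_i\cdot x+\sum_{y\notin B_*}e_i(y)x_y+\sum_{y\in B_*\setminus B_i}e_i(y)w_y\\
&\le m_i\cdot x+\sum_{y\notin B_*}\tilde e_i(y)x_y+\frac\eta{10}|\tilde e_i|\cdot x+2\,\omega\cdot x\\
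&\le\tilde c_i\cdot x+\frac{3\eta}{10}+3\,\omega\cdot x\ \le\ -\frac\eta2+\frac{3\eta}{10}+\frac{3\eta}{100}<0 .
\end{align*}
This contradicts $w\in C$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $p_0\in\Delta$ be positive, with optimal decisions $r_0,\dots,r_k$ whose cost vectors are affinely independent. The differences $\ell_{r_i}-\ell_{r_0}$ are orthogonal to $p_0$, so together with $\one$ they are linearly independent. Hence there is a linear map $z:\R^k\to\R^n$ with $\one\cdot z(x)=0$ and $(\ell_{r_i}-\ell_{r_0})\cdot z(x)=x_i$. Choose $\beta\in(0,1)$ so that $\|z(x)\|_1\le\|x\|_\infty/\beta$ and so that $p_0+z(x)$ is positive for $\|x\|_\infty\le3\beta$.

We identify $x$ with the posterior $p_0+z(x)$. Every $\reg(r,\cdot)$ is then $(1/\beta)$-Lipschitz in the supremum norm. Comparing $r$ with $r_0$ at one of the points $\pm x$, and with a suitable $r_i$ at the other, gives
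\begin{equation}\label{eq:antipodal}
\reg(r,x)+\reg(r,-x)\ge\|x\|_\infty .
\end{equation}

\subsubsection*{Stable surrogates}
If $d<k$, the Borsuk--Ulam theorem gives points $\pm x$ with $\|x\|_\infty=\beta$ that are assigned the same minimizer $u$. By \eqref{eq:antipodal}, $\psi(u)$ is not optimal at both. This proves (a).

\subsubsection*{Random convex surrogates}
Fix a deterministic convex surrogate with $d<k$. We show that the mean of $\err$ over the cube $\|x\|_\infty\le2\beta$ exceeds $\epsilon_0:=(\beta/14)^{2k+1}/N$. Averaging over a random surrogate then gives the first claim in (b). The volume estimate adapts a finite approximation argument from optimal transport; compare \cite{caravenna}.

The concave function $h$ is Lipschitz on this cube and differentiable almost everywhere. So for some $r$, the set
\[
E=\{x:\|x\|_\infty\le\beta^2/4,\ h_r(x)=h(x),\ h\text{ is differentiable at }x\}
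\]
has volume at least $(\beta^2/2)^k/N$. For $x\in E$, let $T_x$ be the affine function tangent to $h$ at $x$. It coincides with the affine majorant in Proposition~\ref{prop:flat}. Thus $h_r\le T_x$, and since $d<k$, there is $v$ with $\|v\|_\infty=\beta$ such that $T_x=h$ at $x\pm v$. By \eqref{eq:antipodal} and the Lipschitz bound, one of the points $x\pm v$ lies in
\[
F=\{e:\|e\|_\infty\le2\beta,\ \reg(r,e)\ge\beta/4\}.
\]

Given $\xi>0$, choose $e_1,\dots,e_m\in F$ so densely that $\min_i(T_x-h)(e_i)\le\xi$ for every $x\in E$. Let $i(x)$ be the first minimizing index, and put
\[
\Theta(x)=sx+(1-s)e_{i(x)},\qquad s=\beta/24 .
\]
This map is injective. Indeed, suppose that $i=i(x)<j=i(x')$, and let $\phi=T_x-T_{x'}$. Concavity gives $\phi(x)\le0\le\phi(x')$, and the choice of indices gives $\phi(e_i)<\phi(e_j)$. As $\phi$ is affine, $\phi(\Theta(x))<\phi(\Theta(x'))$. On each set where $i(x)$ is constant, $\Theta$ is a homothety. Hence $\vol\Theta(E)=s^k\vol E$.

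Since $T_x-h$ is convex and vanishes at $x$, we have $h_r-h\le\xi$ at $\Theta(x)$. This point is within $3\beta s$ of $F$, so the regret of $r$ there is at least $\beta/8$. Letting $\xi\to0$, we find that $\err\ge\beta/8$ on a subset of the cube of volume at least $s^k\vol E$. The mean of $\err$ is therefore at least $(\beta/8)(\beta^2/192)^k/N>\epsilon_0$.

\subsubsection*{Rational costs}
The cone on which $r_0,\dots,r_k$ are all optimal is $k$-thin and contains $p_0$. Fix a label $y$ and apply Lemma~\ref{lem:vertex} to $Q=\{q\in\Delta:q_y=p_0(y)\}$. We obtain a point of this cone whose support contains $y$ and has size at most $k+2$.

The distributions in the cone that are supported on this set form a polytope, and some vertex $q$ of it has $q_y>0$. By Cramer's rule, $q_y\ge((k+2)B)^{-(k+2)}$. Replace $p_0$ by the average of these vertices over $y$. Take $z$ to be supported on $k+1$ coordinates, and bound it by Cramer's rule as well. We can then choose $\beta\ge(nB)^{-O(k)}$, which gives the stated value of $\epsilon_0$. \qed

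\subsection{Proof of Theorem~\ref{thm:det}}

Let $d=\lfloor c(n/\log n)^{1/3}\rfloor$ for a small constant $c>0$, and let $\tau=1/(24d)$. Given a tournament on the labels, define
\[
c_i(y)=\begin{cases}-1&y=i,\\ 2\tau&i\to y,\\ 2/\tau&y\to i.\end{cases}
\]
The decisions are rejection, with cost vector $\one/2$, and the labels $i$, with cost vectors $\one/2+\tau c_i/4$. If $i\to j$, then $c_i+\tau c_j\ge\tau\one$. So for each $p\in\Delta$,
\begin{equation}\label{eq:unique}
c_i\cdot p\le\tau/2\quad\text{for at most one }i .
\end{equation}
Hence the only ties are between rejection and a single label, and $k=1$.

\subsubsection*{Convex surrogates}
Suppose that a convex surrogate of dimension at most $d$ has $\err\le1/n$. For large $n$ we have $1/n\le\tau^2/4$. At the uniform posterior, every label has regret at least $(\tau/4)(2\tau-2/n)>\tau^2/4$. So Proposition~\ref{prop:flat} applies there with $r$ equal to rejection. It gives a subspace $V\perp\one$ of dimension at most $d$ such that $(c_i+\tau\one)\cdot q\ge0$ for all $i$ and all nonnegative $q\perp V$. By Farkas' lemma, there are vectors $v_i\in V$ with $v_i\le c_i+\tau\one$. In particular, $v_i(i)\le-1/2$.

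The matrix with rows $v_i/\|v_i\|_1$ has rank at most $d$ and spectral radius at most one. Its trace thus has absolute value at most $d$, which gives $\sum_i1/\|v_i\|_1\le2d$. By the Cauchy--Schwarz inequality, $\sum_i\|v_i\|_1\ge n^2/(2d)$. Since $v_i\perp\one$, the positive entries of the matrix $(v_i(y))$ sum to at least $6\tau n^2$. Every entry is at most $3/\tau$, so at least $\tau^2n^2$ entries exceed $3\tau$. Each such entry forces $y\to i$.

We finish with a counting argument as in \cite{alon}. Warren's theorem \cite{warren} says that $m$ quadratic polynomials in $m'\le m$ real variables have at most $(8em/m')^{m'}$ sign patterns without zeros. The entries of an $n\times n$ matrix of rank at most $d$ are quadratic in $2nd$ variables, and shrinking the matrix slightly removes any entries equal to $3\tau$. Hence there are at most $(4en)^{2nd}$ possible sets of positions of entries exceeding $3\tau$. A uniformly random tournament obeys $\tau^2n^2$ prescribed orientations with probability at most $2^{-\tau^2n^2}$. For small $c$, the product of these two numbers is less than one. So some tournament admits no such surrogate, which proves (a).

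\subsubsection*{A non-convex surrogate}
Divide the plane into $n$ equal sectors. Let $\phi_i$ be the tent function of the angle that equals $1$ on the middle ray of sector $i$ and vanishes outside the open sector. Define
\[
L_y(u)=2+\frac{\|u\|_2^2}2+\|u\|_2\sum_i\phi_i(\arg u)\,\big(c_i(y)-\tau/2\big).
\]
Let $\psi(u)=i$ if $u$ lies in the open sector $i$ and $\|u\|_2>\tau/2$, and let $\psi$ reject otherwise.

A nonzero local minimizer of $p\cdot L$ must lie on the middle ray of some sector $i$, at radius $\tau/2-c_i\cdot p>0$. The origin is a local minimizer exactly when no such $i$ exists. By \eqref{eq:unique}, there is exactly one local minimizer, and it depends continuously on $p$. Its radius exceeds $\tau/2$ exactly when $c_i\cdot p<0$, and equals $\tau/2$ exactly when $i$ is tied with rejection. In every case, $\psi$ is optimal on a neighborhood of the minimizer. Since $p\cdot L$ is continuous and coercive, the surrogate is calibrated. This proves (b). \qed

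\end{document}
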